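\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\polylog}{polylog}

\title{Distributed Maximal Matching with Many Hyperedges:\\ A Polynomial Lower Bound in the Vertex-Centric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kutten, Nanongkai, Pandurangan, and Robinson [DISC 2014] studied symmetry breaking in hypergraphs in two network models. In the server-client model every hyperedge has its own processor. In the {\em vertex-centric} model only the $n$ nodes compute, and each node knows all hyperedges that contain it. All of their algorithms work in both models, with one exception: maximal matching, which they treat in the server-client model only. We ask whether maximal matching can be solved in $\polylog n$ rounds in the vertex-centric CONGEST model.

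We show that it cannot. Every randomized algorithm needs $\tilde\Omega(n^{1/5})$ rounds, even on networks of diameter at most four, where the LOCAL model needs only a constant number. The hard hypergraphs have superpolynomially many hyperedges, and this is necessary: on hypergraphs with at most $m$ hyperedges, we prove that the complexity lies between $\tilde\Omega(\min\{n^{1/5},\sqrt{\log m}\})$ and $\tilde O(\min\{\sqrt n,\log m\})$. Thus $\polylog n$ rounds suffice if and only if $m$ is at most quasi-polynomial in $n$. The lower bound remains polynomial when every node may broadcast $2^{n^{1-\epsilon}}$ bits per round to all other nodes, for any fixed $0<\epsilon<1$.

The main difficulty is that any two conflicting hyperedges are both known to some node. We handle this sharing of inputs by a round elimination argument that repeatedly copies a random half of the input.
\end{abstract}

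\section{Introduction}\label{sec:intro}

A hypergraph\footnote{A hypergraph consists of a set of $n$ nodes and a family of $m$ nonempty sets of nodes, its {\em hyperedges}. Its {\em dimension} is the largest size of a hyperedge. A {\em matching} is a family of pairwise disjoint hyperedges. It is {\em maximal} if every hyperedge intersects one of its members. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$.} describes which groups of agents can act together, and a maximal matching forms disjoint groups until no further group is possible. This is one of the basic symmetry breaking tasks. It is also a standard subroutine for graph problems such as edge coloring and approximate maximum matching \cite{FGK17,Harris20}. In such applications the hyperedges are often paths or other structures that the nodes know about, rather than processors, and they can greatly outnumber the nodes.

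Kutten et al.\ \cite{KNPR14} considered two ways of turning a hypergraph into a network. In the {\em server-client} model, both nodes and hyperedges are processors. In the {\em vertex-centric} model, the nodes are the only processors, each knows its hyperedges, and two nodes are linked if they share a hyperedge. They gave algorithms for maximal independent set (MIS), coloring and maximal clique in both models. For maximal matching they gave an $O(\log m)$-round server-client algorithm, in which the hyperedges run Luby's algorithm \cite{Luby86}.\footnote{The bound appears in \cite{KNPR14} both as $O(\log m)$ and as $O(\log n)$. The simulation of Luby's algorithm gives the former.} They concluded that matching belongs with coloring among the easy problems of the CONGEST model. They also pointed out that $m$ can be exponential in $n$, so that $\polylog m$ and $\polylog n$ rounds are different goals.

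This paper studies the case that they left out. {\em Can a maximal matching be found in $\polylog n$ rounds in the vertex-centric CONGEST model?} There are reasons to expect so. In the LOCAL model, network decomposition \cite{LS93} gives $O(\log^2 n)$ rounds for every $m$, just as it does for MIS in \cite{KNPR14}. A solution is described by $O(\log n)$ bits per node, and a greedy step takes only a few short messages. Moreover, the nodes are well informed: whenever two hyperedges conflict, some node knows both of them from the start.

\subsection{Main Results}

We show that the answer is no, and we determine for which $m$ it becomes yes.

\paragraph{Lower bound}
Every randomized algorithm for maximal matching in the vertex-centric CONGEST model needs $\Omega(n^{1/5}/\log^{6/5}n)$ rounds (cf.\ Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}). The hard hypergraphs have $2^{\tilde O(n^{2/5})}$ hyperedges, and their networks have diameter at most $4$. If there are at most $m$ hyperedges, the bound is $\tilde\Omega(\min\{n^{1/5},\sqrt{\log m}\})$. To our knowledge, no super-polylogarithmic lower bound was known for maximal matching in either model of \cite{KNPR14}.

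The bound does not come from a bottleneck in the network. It holds when all messages are written on a board that every node reads, and it remains polynomial for messages of $2^{n^{1-\epsilon}}$ bits, for any fixed $0<\epsilon<1$. With $2^n$ bits, one round would suffice. The proof shows that the hard instances must be solved almost sequentially. With probability at least $0.99$, every maximal matching in them has $\tilde\Theta(n^{1/5})$ hyperedges, but $T$ rounds of CONGEST find a matching of expected size only $O((T+1)\log n)$.

\paragraph{Upper bound}
A variant of Luby's algorithm finds a maximal matching in the vertex-centric CONGEST model in $O(\min\{\log m+\log n,\sqrt{n\log n}\})$ rounds with high probability (cf.\ Theorem~\ref{thm:ub}). The two bounds together show that the problem has a $\polylog n$-round algorithm on hypergraphs with at most $m=m(n)$ hyperedges if and only if $\log m(n)\le\polylog n$. A polynomial gap remains between the two bounds.

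\subsection{Technical Overview and Other Related Work}

Our hard instance has $K$ {\em types} of hyperedges. Each type is given by a long table of random words. Two hyperedges of different types are disjoint exactly when their words differ in every coordinate. The tables are long enough that every matching with fewer than $K$ hyperedges can be extended. They are short enough that two types cannot agree in advance on words that will fit together. Each node sees at most two tables, and each pair of tables is seen by some node.

The overlap between these views is the main obstacle. Nodes can use their common hyperedges as secret keys, so the board need not reveal when a hyperedge was chosen. Overlap also has computational uses. For example, all nodes can learn the number of disjoint pairs of hyperedges in one round of broadcast: node $v$ announces how many hyperedges have smallest node $v$, and how many pairs have smallest common node $v$.

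We therefore do not try to follow what an execution has learned. We follow many executions at once, on inputs that share tables, and count the {\em distinct} table cells that they output. In one step we pick a set $J$ of types and replace all tables of these types by $s$ conditionally independent copies. This multiplies the number of executions by $s$. A node that sees no table with type in $J$ sends the same next message in all $s$ copies, so that message is cheap per execution. After $O(\log K)$ steps every node has been dealt with in this way, and a round is eliminated. At the end, the boards of all executions together carry too little information to specify many distinct cells.

The key lemma (Lemma~\ref{lem:heavy}) shows that a step loses only $O(1)$ distinct cells per execution when $J$ is random. A cell is lost if it can be predicted without the tables in $J$. Suppose that a cell of type $i$ can be predicted without table $j$, and a cell of type $j$ without table $i$. Then the two cells were chosen almost independently, and they are unlikely to fit together. Applied to two independent random sets $J$ and $J'$, this observation limits the number of predictable cells. We never need to identify the order in which the algorithm selects its hyperedges.

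Several ingredients come from earlier work. Amortizing a message over many inputs that its sender cannot distinguish is the idea behind the pointer jumping lower bound of Viola and Wigderson \cite{VW09}. There the input prescribes the order of the steps, whereas a matching can be built in any order. Taking conditionally independent copies is familiar from information inequalities \cite{ZY98}, and it parallels the Cauchy--Schwarz argument of Babai, Nisan, and Szegedy \cite{BNS92}. Lemma~\ref{lem:rect} is a rectangle bound for disjointness under product distributions, in the spirit of \cite{BFS86}. We prove it by the induction used for two-function hypercontractivity \cite{OD14}. Protocols in which each party sees a few of many inputs were studied by Kumar, Meka, and Sahai \cite{KMS19}.

The closest earlier result on rounds is due to Assadi, Kol, and Zhang \cite{AKZ22}. They proved an $\Omega(\log\log n)$ bound for MIS and maximal matching in {\em graphs}, with polylogarithmic messages on a shared board and with each edge known to both endpoints. Our result concerns hypergraphs and does not improve theirs for graphs. When inputs are not shared, the number of rounds needed to allocate items to bidders was studied in \cite{DNO14,ANRW15,BO17,Assadi17}. The exponential communication bounds of Nisan and Segal \cite{NS06} concern optimal or near-optimal allocations, and do not apply to a task that the greedy algorithm solves.

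Balliu, Brandt, Kuhn, and Olivetti \cite{BBKO23} proved LOCAL lower bounds for hypergraph maximal matching. As a function of $n$, these are $\Omega(\log n/\log\log n)$ for deterministic algorithms and $\Omega(\log\log n/\log\log\log n)$ for randomized ones. No randomized LOCAL bound can exceed $O(\log^2 n)$. Adamson, Rosenbaum, and Spirakis \cite{ARS26} proved polynomial lower bounds in the vertex-centric model (which they call PRIMAL CONGEST) for enumeration problems, where the large output is the source of the difficulty. Finally, our bound covers the congested clique. It avoids the circuit complexity barrier of Drucker, Kuhn, and Oshman \cite{DKO14} because the inputs of the nodes have superpolynomial size.

\section{Preliminaries}\label{sec:prelim}

Let $\cH$ be a hypergraph on the nodes $[n]=\{1,\dots,n\}$. Its {\em server graph} joins two nodes if some hyperedge contains both. In the vertex-centric model, each node initially knows $n$, its own ID, and every hyperedge that contains it, as a set of IDs. Computation proceeds in synchronous rounds, and local computation is free. In the CONGEST model \cite{Peleg00}, a node may send $O(\log n)$ bits per round to each neighbor in the server graph. At the end, each node outputs at most one of its hyperedges. The algorithm succeeds if the set of output hyperedges is a maximal matching. The lower bound allows a matched hyperedge to be output by just one of its nodes. In our algorithm all of its nodes output it.

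We prove the lower bound in the stronger {\em broadcast model with bandwidth $B$}. The inputs and outputs are as above. In each round, all nodes simultaneously write $B$ bits each on a board that everyone reads, and shared randomness is allowed. With $B=O(n\log n)$, this simulates a round of CONGEST, or of the congested clique, in one round.

Entropy $H$ is measured in nats. For a random variable $Y$ with values in a specified finite set $\Omega$, its {\em deficiency} given $Z$ is
\[
\df(Y\mid Z)=\ln|\Omega|-H(Y\mid Z)\ \ge 0 .
\]
It satisfies the chain rule $\df(Y,Y'\mid Z)=\df(Y\mid Z)+\df(Y'\mid Y,Z)$. Conditioning on an additional string of at most $b$ bits, of fixed length, increases it by at most $b$. We also use the Donsker--Varadhan inequality, a consequence of Jensen's inequality: for every $\phi:\Omega\to\mathbb R$,
\begin{equation}\label{eq:dv}
\E\,\phi(Y)\le \df(Y)+\ln\Big(\frac1{|\Omega|}\sum_{y\in\Omega}e^{\phi(y)}\Big).
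\end{equation}

\section{Lower Bound for Hypergraph Maximal Matching}\label{sec:lb}

In this section we prove the following theorem.

\begin{theorem}\label{thm:lb}
Let $B\ge n$, and suppose that
\[
\kappa=\min\Big\{\Big(\frac n{\log B}\Big)^{1/5},\ \Big(\frac{\log m}{\log B}\Big)^{1/2}\Big\}
\]
exceeds a sufficiently large absolute constant. Consider a $T$-round randomized algorithm in the broadcast model with bandwidth $B$. Suppose that it finds a maximal matching with probability at least $1/2$ in every hypergraph with $n$ nodes, at most $m$ hyperedges, and a server graph of diameter at most $4$. Then $T=\Omega(\kappa/\log\kappa)$.
\end{theorem}

Substituting $B=O(n\log n)$ or $B=2^{n^{1-\epsilon}}$ gives the bounds stated in the introduction.

\begin{corollary}\label{cor:lb}
Finding a maximal matching with probability at least $1/2$ in the vertex-centric model takes
\begin{enumerate}
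\item $\Omega(n^{1/5}/\log^{6/5}n)$ rounds in CONGEST, on hypergraphs with $2^{\tilde O(n^{2/5})}$ hyperedges;
\item $\tilde\Omega(\min\{n^{1/5},\sqrt{\log m}\})$ rounds in CONGEST, on hypergraphs with at most $m$ hyperedges;
\item $\Omega(n^{\epsilon/5}/\log n)$ rounds in the broadcast model with bandwidth $2^{n^{1-\epsilon}}$, for any fixed $0<\epsilon<1$, when the number of hyperedges is unrestricted.
\end{enumerate}
\end{corollary}

In Section~\ref{sec:game} we reduce the theorem to a {\em selection lemma} about a communication game. Sections~\ref{sec:lists}--\ref{sec:elim} prove that lemma.

\subsection{The Hard Hypergraphs and the Selection Game}\label{sec:game}

Fix integers $K\ge2$ and $L\ge1$, and put
\begin{equation}\label{eq:par}
s=4K^3L,\qquad \lambda=\lceil 32(2K+5)\ln s\rceil,\qquad q=128K,\qquad w=q\lambda,\qquad N=16^{K\lambda}.
\end{equation}
A {\em word} is an element of $[q]^w$. Two strings $x,y$ of the same length over $[q]$ are {\em compatible}, written $x\perp y$, if they differ in every coordinate. A {\em table} is an array of $N$ {\em cells}, each holding a word.

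\begin{definition}[Selection Game]
The input consists of tables $X_1,\dots,X_K$ filled with independent uniform words. For each pair $\{i,j\}\subseteq[K]$ of distinct indices, there is a party that sees $X_i$ and $X_j$. In each round, the parties simultaneously write strings on a common board. The lengths of these strings are fixed in advance and sum to at most $L$ per round. After the last round, a referee who sees only the board names some cells, at most one per table, and a word for each named cell.

A deterministic protocol is {\em valid} if, on every input, the named words are the true contents of the named cells and are pairwise compatible. Its {\em value} is the expected number of named cells.
\end{definition}

\begin{lemma}[Selection Lemma]\label{lem:select}
Every valid $T$-round protocol has value at most $1+400\,T\ln K$.
\end{lemma}

We now turn the tables into a hypergraph. Let $n\ge K+\binom K2wq$. There is a node $(\{i,j\},c,a)$ for each pair $\{i,j\}$, each coordinate $c\in[w]$ and each letter $a\in[q]$. The remaining nodes are split into fixed nonempty sets $C_1,\dots,C_K$. For each word $x$ in $X_i$, the hypergraph $\cH$ has the following hyperedge of {\em type} $i$:
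\[
e_i(x)=C_i\cup\{(\{i,j\},c,x_c): j\ne i,\ c\in[w]\}.
\]
There are at most $KN$ hyperedges. Two hyperedges of the same type intersect. For $i\ne j$, the hyperedges $e_i(x)$ and $e_j(y)$ are disjoint if and only if $x\perp y$.

\begin{lemma}\label{lem:instance}
With probability at least $0.99$, every maximal matching of $\cH$ has exactly $K$ hyperedges, and the server graph has diameter at most $4$.
\end{lemma}
\begin{proof}
Fix $i$ and all tables other than $X_i$. There are at most $(N+1)^{K-1}$ matchings with no hyperedge of type $i$. Given one of them, a uniform word is compatible with all of its words with probability at least
\[
(1-K/q)^w=(127/128)^{128K\lambda}\ge 4^{-K\lambda}.
\]
So $X_i$ contains no such word with probability at most $\exp(-N4^{-K\lambda})=\exp(-4^{K\lambda})$. Hence some maximal matching misses a type with probability at most
\[
K(N+1)^{K-1}\exp(-4^{K\lambda})\le\exp(3K^2\lambda-4^{K\lambda})<0.005 .
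\]
Next, the probability that some table misses some letter in some coordinate is at most $Kwq\,e^{-N/q}<0.005$. If this does not happen, every node $(\{i,j\},c,a)$ is adjacent to all of $C_i\cup C_j$, and the diameter is at most $4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lb}, assuming Lemma~\ref{lem:select}]
Take $L=nB$. For $K\le n\le B$ we have $\ln s=O(\log B)$, and therefore
\[
K+\tbinom K2wq=O(K^5\log B),\qquad \log(KN)=O(K^2\log B).
\]
So we can choose $K=\Theta(\kappa)$ such that $\cH$ has $n$ nodes and at most $m$ hyperedges. By Lemma~\ref{lem:instance}, the algorithm outputs a matching of size $K$ in $\cH$ with probability at least $0.49$. Fix its random bits so that this remains true over the choice of the tables.

Assign node $(\{i,j\},c,a)$ to party $\{i,j\}$, and the nodes of $C_i$ to any one party that contains $i$. Each party knows the inputs of its nodes. The parties can thus simulate the $T$ rounds, writing $nB=L$ bits per round. In one further round, each party reports the output of each of its nodes, if any. It gives the type of the output hyperedge, the first cell that produces it, and the word in that cell. This takes at most $2+4K\lambda+w\lceil\log_2q\rceil\le wq\le B$ bits per node.

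If the reported cells include at most one per table and their words are pairwise compatible, the referee names them. Otherwise the referee names nothing. This protocol is valid and has value at least $0.49K$. Lemma~\ref{lem:select} gives $0.49K\le1+400(T+1)\ln K$, as required. \qed
\end{proof}

The same simulation applies to any $T$-round algorithm, whether or not it aims at maximality. It shows that the expected size of the matching found in $\cH$ is at most $1+400(T+1)\ln K$, where an output that is not a matching counts as empty.

\subsection{Independently Chosen Lists Rarely Fit Together}\label{sec:lists}

We first consider two parties that do not communicate. In the next lemma, expectations are over uniform and independent arguments.

\begin{lemma}\label{lem:rect}
Let $W\ge1$ be an integer and let $V\ge1$. If $f,g:[q]^W\to[0,F]$ satisfy $\E f\le V$ and $\E g\le V$, then
\[
\E\big[f(x)g(y)\one_{x\perp y}\big]\le V^2F^{1/q}e^{-W/(16q)} .
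\]
\end{lemma}
\begin{proof}
Let $\gamma=1/(2q)$. We show that all nonnegative $f,g$ satisfy
\begin{equation}\label{eq:tensor}
\E\big[(f(x)g(y))^{1-\gamma}\one_{x\perp y}\big]\le\Big(1-\frac1{16q}\Big)^W(\E f\cdot\E g)^{1-\gamma}.
\end{equation}
The lemma follows because $f(x)g(y)\le F^{2\gamma}(f(x)g(y))^{1-\gamma}$.

First let $W=1$. By scaling, we may assume $\E f=\E g=1$. Put $h_f=\E(\sqrt f-1)^2=2-2\E\sqrt f\in[0,2]$, and define $h_g$ in the same way. The weighted AM--GM inequality gives $f^{1-\gamma}\le(1-2\gamma)f+2\gamma\sqrt f$. Hence $\E f^{1-\gamma}\le1-\gamma h_f$, and likewise for $g$. By Markov's inequality, $f<1/4$ on at most a $4h_f$ fraction of the letters, and $g<1/4$ on at most a $4h_g$ fraction. On all other letters $(fg)^{1-\gamma}\ge1/16$. The left side of (\ref{eq:tensor}) therefore equals
\begin{align*}
\E f^{1-\gamma}\cdot\E g^{1-\gamma}-\frac1q\,\E_a\big[(f(a)g(a))^{1-\gamma}\big]
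&\le(1-\gamma h_f)(1-\gamma h_g)-\frac{1-4h_f-4h_g}{16q}\\
&\le1-\frac{\gamma(h_f+h_g)}2-\frac{1-4h_f-4h_g}{16q}\ =\ 1-\frac1{16q}.
\end{align*}
For $W>1$, fix the last letters $a\ne b$ of $x$ and $y$, and apply the induction hypothesis to $f(\cdot,a)$ and $g(\cdot,b)$. Then apply the case $W=1$ to the functions $a\mapsto\E f(\cdot,a)$ and $b\mapsto\E g(\cdot,b)$. \qed
\end{proof}

\begin{lemma}\label{lem:lists}
Let $P$ and $P'$ be two arrays, each with at most $e^{w/32}$ cells, filled with independent uniform words. Let $A$ be a set of cells of $P$ that is a function of $P$, and let $A'$ be a set of cells of $P'$ that is a function of $P'$. Suppose that $|A|,|A'|\le s^{K+2}$. Let $\mu$ be the largest number of disjoint pairs in $A\times A'$ whose two words are compatible. Then $\E\,e^{\mu}\le1+4/s$.
\end{lemma}
\begin{proof}
Fix $t\ge1$. For $x\in[q]^{wt}$, let $f(x)$ be $q^{wt}$ times the expected number of ordered $t$-tuples of distinct cells of $A$ whose words concatenate to $x$. Counting all tuples of distinct cells of $P$ shows that $f\le e^{wt/32}$. Also $\E f\le s^{(K+2)t}$. Define $g$ from $A'$ in the same way.

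If $\mu\ge t$, then some tuple from $A$ and some tuple from $A'$ have compatible concatenations. As $P$ and $P'$ are independent, the expected number of such pairs of tuples is $\E[f(x)g(y)\one_{x\perp y}]$. By Lemma~\ref{lem:rect} and (\ref{eq:par}),
\[
\Pr[\mu\ge t]\le s^{2(K+2)t}\,e^{\lambda t/32}\,e^{-\lambda t/16}\le s^{-t}.
\]
Since $s\ge32$, we obtain $\E\,e^\mu\le1+\sum_{t\ge1}(e/s)^t\le1+4/s$. \qed
\end{proof}

\subsection{Ensembles of Runs and the Copying Step}\label{sec:copy}

For the rest of Section~\ref{sec:lb}, fix a valid $T$-round protocol. A {\em slot} is a pair consisting of a round and a party. A set $\cD$ of slots is {\em initial} if, whenever it contains a slot, it contains all slots of earlier rounds. If $\cD$ does not contain all slots, the {\em current round} is the first round that it does not contain completely. A party is {\em pending} if its slot in the current round is not in $\cD$.

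\begin{definition}[Ensemble]
An {\em ensemble} consists of
\begin{itemize}
\item a finite collection $X$ of random tables, with an arbitrary joint distribution, in which each table has a fixed type in $[K]$;
\item a fixed list of $M$ {\em runs}, where a run is a choice of one table of each type, and every table belongs to at least one run;
\item an initial set $\cD$ of {\em settled} slots.
\end{itemize}
\end{definition}

We execute the whole protocol on each run. Let $Z$ be the list of the messages written in the settled slots of all runs. Let $U$ be the set of cells that the referee names in at least one run. Both are functions of $X$. Runs may share tables, and a cell named in several runs is counted once, so $|U|\le KM$. The deficiency of the ensemble is
\[
\Phi=\df(X\mid Z),
\]
taken with respect to the set of all possible fillings of the tables.

For $J\subseteq[K]$, let $X_J$ denote the tables whose type is in $J$, and let $\bar J=[K]\setminus J$. For a cell $\ell$ of a table in $X_{\bar J}$, put
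\[
\theta_J(\ell)=\Pr[\ell\in U\mid X_{\bar J},Z].
\]
Call $\ell$ {\em $J$-heavy} if $\theta_J(\ell)\ge1/(Ks)$. Let $A_J$ be the set of $J$-heavy cells. It is a function of $(X_{\bar J},Z)$. Since $\sum_\ell\theta_J(\ell)\le KM$, we always have
\begin{equation}\label{eq:heavysize}
|A_J|\le K^2sM\le s^2M .
\end{equation}

\paragraph{Copying along $J$}
Given an ensemble with some unsettled slot, we build a new ensemble as follows. Sample $(X_{\bar J},Z)$ as before. Then sample $X_J^1,\dots,X_J^s$ independently from the conditional distribution of $X_J$ given $(X_{\bar J},Z)$. The new tables are $X_{\bar J},X_J^1,\dots,X_J^s$. Each old run $\alpha$ gives $s$ new runs $(\alpha,b)$, $b\in[s]$. The run $(\alpha,b)$ uses the tables of $\alpha$ in $X_{\bar J}$ and the $b$-th copies of its tables in $X_J$. Finally, we settle the current-round slots of all pending parties $\{i,j\}$ with $\{i,j\}\cap J=\emptyset$. The set of settled slots remains initial.

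\begin{lemma}[Copying Lemma]\label{lem:copy}
The new ensemble has $sM$ runs. Its deficiency $\Phi'$ and its set $U'$ of named cells satisfy
\[
\Phi'\le s\Phi+ML,\qquad \E|U'|\ge s\big(\E|U|-\E|U\cap A_J|-M\big).
\]
\end{lemma}
\begin{proof}
For each $b$, the triple $(X_{\bar J},X_J^b,Z)$ has the same distribution as $(X_{\bar J},X_J,Z)$. So in the previously settled slots, run $(\alpha,b)$ writes exactly the messages that $Z$ lists for $\alpha$. A newly settled message is determined by two tables in $X_{\bar J}$ and by the messages of earlier rounds, which are in $Z$. It is therefore the same in the runs $(\alpha,1),\dots,(\alpha,s)$. Thus the settled messages of the new ensemble carry the same information as $Z$ together with one string of at most $ML$ bits. By conditional independence and the chain rule,
\[
\Phi'\le\df(X_{\bar J},X_J^1,\dots,X_J^s\mid Z)+ML=\df(X_{\bar J}\mid Z)+s\,\df(X_J\mid X_{\bar J},Z)+ML\le s\Phi+ML .
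\]

To bound $\E|U'|$, condition on $(X_{\bar J},Z)$. Each cell of $X_J$ has $s$ distinct copies, and each copy is named with the same probability as the original. Now consider a cell $\ell$ of $X_{\bar J}$ that is not $J$-heavy, and write $\theta=\theta_J(\ell)$. It is named independently in the $s$ copies, so it belongs to $U'$ with probability
\[
1-(1-\theta)^s\ge s\theta(1-s\theta)\ge(1-1/K)\,s\theta .
\]
Summing over these two kinds of cells and removing the conditioning gives $\E|U'|\ge(1-1/K)\,s\,\E|U\setminus A_J|$. The claim follows because $|U|\le KM$. \qed
\end{proof}

\subsection{Few Named Cells Are Heavy}\label{sec:heavy}

For a particular $J$, every named cell of $X_{\bar J}$ may be heavy. This happens, for example, if the protocol selects greedily and treats the types in $J$ last. The next lemma shows that, for every protocol, a random $J$ has few heavy named cells.

\begin{lemma}\label{lem:heavy}
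Suppose that an ensemble has $M\le s^K$ runs and deficiency $\Phi\le M/(4K^2)$. If $J$ is a uniformly random subset of $[K]$, then $\E_J\,\E|U\cap A_J|\le3M$.
\end{lemma}
\begin{proof}
Assign each cell of $U$ to the first run that names it. By validity, the cells assigned to one run have distinct types and pairwise compatible words. Let $S_\alpha(J)\subseteq\bar J$ be the set of types of the $J$-heavy cells assigned to run $\alpha$. Then
\[
|U\cap A_J|=\sum_\alpha|S_\alpha(J)|.
\]
Say that run $\alpha$ {\em crosses} $(J,J')$ if $S_\alpha(J)\cap J'\ne\emptyset$ and $S_\alpha(J')\cap J\ne\emptyset$.

We first show that, for any fixed $J$ and $J'$, the expected number of crossing runs is at most $M/K^2$. Put
\[
P=X_{J'\setminus J},\qquad P'=X_{J\setminus J'},\qquad R=X_{\bar J\cap\bar J'} .
\]
Let $A$ be the set of $J$-heavy cells of $P$, and let $A'$ be the set of $J'$-heavy cells of $P'$. Define $\mu$ from $A$ and $A'$ as in Lemma~\ref{lem:lists}. A crossing run is assigned a cell of $A$ and a cell of $A'$, and their words are compatible. Different runs are assigned different cells. So at most $\mu$ runs cross $(J,J')$.

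Fix a value of $(R,Z)$. Since $X_{\bar J}=(P,R)$ and $X_{\bar J'}=(P',R)$, the set $A$ is now a function of $P$ alone, and $A'$ is a function of $P'$ alone. Extend these functions to values of conditional probability zero by letting them be empty there. Both sets have size at most $s^{K+2}$ by (\ref{eq:heavysize}). Each of $P$ and $P'$ has at most
\[
KMN\le Ks^K16^{K\lambda}\le e^{\lambda+3K\lambda}\le e^{w/32}
\]
cells. Lemma~\ref{lem:lists} therefore gives $\E\,e^\mu\le1+4/s$ under the {\em uniform} distribution of $(P,P')$. We apply (\ref{eq:dv}) to the actual conditional distribution of $(P,P')$ and then average over $(R,Z)$. This yields
\[
\E\,\mu\le\df(P,P'\mid R,Z)+\frac4s\le\Phi+\frac4s\le\frac M{K^2},
\]
where the second inequality follows from the chain rule and the nonnegativity of deficiency.

Now let $J$ and $J'$ be independent uniform subsets of $[K]$. Fix an outcome of $X$, which determines $S_\alpha(J)$ for all $\alpha$ and $J$. Let $p_\alpha$ be the probability, over $J$ and $J'$, that $\alpha$ crosses $(J,J')$. We have just shown that $\E\sum_\alpha p_\alpha\le M/K^2$.

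For an integer $b\ge1$, let $\beta=\Pr_J[\,|S_\alpha(J)|\ge b\,]$. With probability $\beta^2$, both $S_\alpha(J)$ and $S_\alpha(J')$ have size at least $b$. In that case either $\alpha$ crosses $(J,J')$, or $J'$ avoids $S_\alpha(J)$, or $J$ avoids $S_\alpha(J')$. A uniform set avoids a given set of size at least $b$ with probability at most $2^{-b}$. Hence
\[
\beta^2\le p_\alpha+2\beta\,2^{-b},\qquad\text{and so}\qquad\beta\le2^{1-b}+\sqrt{p_\alpha}.
\]
Summing over $b=1,\dots,K$ gives $\E_J|S_\alpha(J)|\le2+K\sqrt{p_\alpha}$. Finally, Jensen's inequality gives $\E\sum_\alpha\sqrt{p_\alpha}\le M/K$. Therefore $\E_J\,\E|U\cap A_J|\le2M+M$. \qed
\end{proof}

\subsection{Eliminating the Rounds}\label{sec:elim}

\begin{proof}[of Lemma~\ref{lem:select}]
Let $k\le K$ be the value of the protocol. We may assume that $16\,T\ln K\le K$, since otherwise there is nothing to prove.

Start with the ensemble that has $K$ independent uniform tables, one run, and no settled slots. We apply copying steps until all slots are settled. After $j\le K$ steps, we maintain
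\begin{equation}\label{eq:inv}
M=s^j,\qquad\Phi\le\frac{jL}s\,M,\qquad\E|U|\ge(k-25j)\,M .
\end{equation}
This holds for $j=0$.

Suppose that (\ref{eq:inv}) holds, that $j<K$, and that some slot is unsettled. Since $s=4K^3L$, we have $\Phi\le M/(4K^2)$, so Lemma~\ref{lem:heavy} applies. By Markov's inequality, a uniform $J$ has $\E|U\cap A_J|>24M$ with probability at most $1/8$. On the other hand, each pending party is disjoint from $J$ with probability $1/4$. So with probability at least $(\frac14-\frac18)/\frac78=\frac17$, at least one eighth of the pending parties are disjoint from $J$. Because $\frac17>\frac18$, some $J$ has this last property and also satisfies $\E|U\cap A_J|\le24M$. We copy along such a $J$. By Lemma~\ref{lem:copy}, (\ref{eq:inv}) then holds for $j+1$.

A round begins with fewer than $K^2/2$ pending parties, and each step settles at least one eighth of those that remain. Since $(7/8)^{\lfloor16\ln K\rfloor}K^2/2\le e^{1/8}/2<1$, each round is settled within $16\ln K$ steps. Thus all slots are settled after $j\le16\,T\ln K\le K$ steps.

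At this point $Z$ contains the entire board of every run. It therefore determines the set $U$ and the words in the cells of $U$. Given $Z$, only the other cells contribute entropy, at most $w\ln q$ each. It follows that $\Phi\ge w\ln q\cdot\E|U|\ge\E|U|$. By (\ref{eq:inv}), we have $(k-25j)M\le\E|U|\le\Phi\le M$. Hence $k\le1+25j\le1+400\,T\ln K$. \qed
\end{proof}

\section{A Distributed Algorithm in the Vertex-Centric Model}\label{sec:ub}

We now show that a super-polylogarithmic lower bound requires more than quasi-polynomially many hyperedges. The algorithm is a variant of Luby's algorithm \cite{Luby86} in which each node speaks for only one hyperedge at a time. We combine it with the usual split of a set packing instance into small and large sets (cf.\ \cite{HKT00}).

\begin{theorem}\label{thm:ub}
In the vertex-centric CONGEST model, a maximal matching can be found in
\[
O\big(\min\{\log m+\log n,\ \sqrt{n\log n}\}\big)
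\]
rounds with probability $1-O(n^{-2})$. The algorithm uses only private randomness and does not need to know $m$.
\end{theorem}

\paragraph{Algorithm}
The {\em owner} of a hyperedge is its smallest node. A hyperedge is {\em live} if none of its nodes is matched. Let $r=\lceil\sqrt{n/\log n}\,\rceil$. The algorithm proceeds in phases. In odd phases the live hyperedges of size at most $r$ are {\em eligible}, and in even phases all live hyperedges are eligible. A phase has four rounds.
\begin{enumerate}
\item Each node $v$ that owns $d_v\ge1$ eligible hyperedges picks one of them, $e_v$, uniformly at random. It draws $\tau_v$ from the exponential distribution with rate $d_v$. Its {\em key} is the pair $(z_v,v)$, where $z_v$ is $\lfloor n^5\ln\tau_v\rfloor$ clipped to the interval $[-2n^6,2n^6]$. It sends the key to all nodes of $e_v$, including itself.
\item Each node that has received keys approves the lexicographically smallest one.
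\item If all nodes of $e_v$ approve the key of $v$, then $e_v$ joins the matching, and $v$ informs these nodes.
\item Each newly matched node sends the ID of the owner of its matched hyperedge to all its neighbors.
\end{enumerate}
After the last round of a phase, every node knows which of its hyperedges are live, and every matched node knows its matched hyperedge. A node stops when it has no live hyperedge.

\begin{proof}[of Theorem~\ref{thm:ub}]
All messages have $O(\log n)$ bits. Each node approves at most one key, so the selected hyperedges form a matching. This matching is maximal once no hyperedge is live. Every phase with an eligible hyperedge adds at least one hyperedge, namely the one with the smallest key. So there are at most $2n$ phases.

The density of $\ln\tau_v$ is at most $1$, so before clipping, two given values $z_u,z_v$ coincide with probability at most $n^{-5}$. Since $1\le d_v\le2^n$, a given value is clipped with probability $O(e^{-n})$. Hence, with probability $1-O(n^{-2})$, the execution coincides with an idealized one that compares the exact values $\tau_v$. We analyze the idealized execution.

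Give the eligible hyperedges independent exponential priorities of rate $1$. The pair $(e_v,\tau_v)$ is distributed as the hyperedge of smallest priority owned by $v$, together with that priority. Consider the graph whose vertices are the eligible hyperedges, two being adjacent if they intersect. Hyperedges with the same owner are adjacent. So every hyperedge whose priority is smaller than those of all its neighbors is proposed by its owner and approved by all of its nodes.

M\'etivier et al.\ \cite{MRSZ11} showed the following: if the vertices of a graph have independent, identically distributed continuous priorities, then deleting all local minima and their neighbors removes at least half of the edges in expectation. Our phases delete at least these hyperedges, and further deletions only help. A phase that starts with no edges in this graph selects all eligible hyperedges. Applying this to the even phases shows that no hyperedge is live after $O(\log m+\log n)$ phases, with probability $1-O(n^{-2})$.

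For the other bound, note that there are at most $(n+1)^r$ hyperedges of size at most $r$. The same argument, applied to the odd phases, shows that none of them is live after $O(r\log n)$ phases, with probability $1-O(n^{-2})$. From then on, every even phase matches more than $r$ nodes. The total is $O(r\log n+n/r)=O(\sqrt{n\log n})$ phases. \qed
\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:conc}

In the vertex-centric model, maximal matching is easy in LOCAL for all hypergraphs, but in CONGEST it has a $\polylog n$-round algorithm only when the number of hyperedges is at most quasi-polynomial. Knowledge of all conflicts at the nodes, all-to-all communication, and messages of $2^{n^{1-\epsilon}}$ bits do not remove the need for polynomially many rounds.

Our bounds are not tight. The exponent of $n$ lies between $1/5$ and $1/2$, and the exponent of $\log m$ lies between $1/2$ and $1$. One source of loss is that the word length must make Lemma~\ref{lem:lists} hold for lists as large as the whole ensemble. It would be interesting to know whether the $O(\log m)$ bound of Luby's algorithm is optimal, up to $\polylog n$ factors, for $\log m\le\sqrt n$.

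The proof does not apply to the server-client model, where the $m$ clients together supply too much bandwidth for our simulation. It also does not answer the question of Kutten et al.\ on super-polylogarithmic lower bounds for MIS. Our construction uses the fact that a hyperedge enters a matching either entirely or not at all, whereas an independent set can grow one node at a time. We leave open whether the copying argument can be adapted to that problem.

\end{document}
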